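\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,mathtools}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{claim}{Claim}

\def\bbR{\mathbb{R}}
\def\bbZ{\mathbb{Z}}
\def\bbK{\mathbb{K}}
\def\calA{\mathcal{A}}
\def\calC{\mathcal{C}}
\def\one{\mathbf{1}}
\def\leq{\leqslant}
\def\geq{\geqslant}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\hi}[1]{\overline{#1}}
\newcommand{\mix}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Maximal and minimal workloads at once: the exact condition and a polynomial algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Deschamps and Meunier found assignment models, without polymatroid structure, in which the same solutions minimize the maximal load, maximize the minimal load, and minimize their difference. We show that the structure responsible for this is the classical linking property, and that this property alone supports a polynomial algorithm. Given two subsets of $\{0,\ldots,N\}^n$ with the linking property, and in each of them a point lying below a point of the other, we find a common point with $O(n^4\log^2N)$ oracle calls. No convexity, submodularity, or conservation law is assumed. Hence an assignment with a small maximal load and an assignment with a large minimal load can be merged in polynomial time, for arbitrary monotone loads and demands written in binary. The linking property cannot be weakened, and the exponent of $\log N$ is optimal.
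\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Consider a set $U$ of tasks and a set $W$ of workers, joined by the edges of a bipartite graph $G=(U,W,E)$. Write $n\coloneqq|E|$, and $\delta(v)$ for the set of edges at a vertex $v$. Let $\bbK$ be $\bbR$ or $\bbZ$, according to whether work is divisible or not. Every task $u$ comes with a non-empty compact set $S_u\subseteq\bbK^{\delta(u)}$ of admissible ways of splitting it, and an \emph{assignment} is a point of $X\coloneqq\prod_{u\in U}S_u\subseteq\bbK^E$. Every worker $w$ comes with a non-decreasing map $f_w\colon\bbK^{\delta(w)}\to\bbK$, continuous if $\bbK=\bbR$. The \emph{load} of $w$ under $x$ is $\ell_w(x)\coloneqq f_w(x_{\delta(w)})$, and $\ell^{\max}(x)$ and $\ell^{\min}(x)$ are the largest and the smallest loads. We say that \emph{the three criteria agree} if each assignment with smallest difference $\ell^{\max}-\ell^{\min}$ has both the smallest possible $\ell^{\max}$ and the largest possible $\ell^{\min}$.

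This happens when the load vectors form a base polyhedron, by the work of Fujishige~\cite{Fuj80}, or the set of integer points of an integral base polyhedron, by that of Frank and Murota~\cite{FM22}. Deschamps and Meunier~\cite[Theorem 1.2]{DM23} discovered that it also happens with no polymatroid at all. In their model, $\bbK=\bbR$, each $S_u$ is cut out of the non-negative orthant by a linear equation, each $f_w$ is linear, all coefficients are positive, and no assignment gives the same load to everybody. They asked for integer versions and for a topological explanation. On the algorithmic side, they rely on linear programming, or, for a nonlinear model without sign constraints, on binary search along a spanning tree. Neither is available in the general model above. We determine here what replaces the polymatroid, and show that it is enough for computing in polynomial time.

Vectors are compared componentwise. For $S\subseteq\bbK^E$, let $S^\downarrow$ (resp.\ $S^\uparrow$) be the set of points of $\bbK^E$ that are at most (resp.\ at least) some point of $S$. The set $S$ has the \emph{linking property} if
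\[
\alpha\in S^\downarrow,\quad\beta\in S^\uparrow,\quad\alpha\leq\beta\qquad\Longrightarrow\qquad S\cap[\alpha,\beta]\neq\varnothing\,.
\]
In words, lower and upper bounds that can be met separately can be met together. The notion goes back to Mendelsohn and Dulmage~\cite{MD58} and to Ford and Fulkerson~\cite{FF62}, and is a recurring theme of Frank's book~\cite{Fra11}. It holds for generalized polymatroids, in particular for base polyhedra, and for the sets of integer points of integral ones~\cite{FT88,Fra11}. There it is a consequence of submodularity. We take it instead as the only axiom. The resulting class is much larger, and its members need not be convex in any sense. It contains all down-closed sets, all up-closed sets, and all level sets of continuous non-decreasing maps (Lemma~\ref{lem:slab}), and it is clearly stable under products and under intersections with boxes.

Our main result is the following. A point is \emph{between} $x$ and $y$ if it lies in the box $[x\wedge y,x\vee y]$.

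\begin{theorem}\label{thm:main}
Let $S,T\subseteq\bbZ^E$ have the linking property. Assume given $x\in S\cap T^\downarrow$ and $y\in S\cap T^\uparrow$, and set $N\coloneqq\|x-y\|_\infty$. Then $S\cap T$ contains a point between $x$ and $y$. Such a point can be computed in time polynomial in $n$ and in the size of $x$ and $y$, with $O(n^4\log^2(N+2))$ tests of membership in $S^\downarrow$ or $T^\uparrow$, all made at points between $x$ and $y$.

For closed sets $S,T\subseteq\bbR^E$ with the linking property, the existence statement remains true, and $O(n^4\log^2(N/\varepsilon+2))$ tests are enough to find a point at $\ell_\infty$-distance at most $\varepsilon$ from both sets.
\end{theorem}

When $S$ and $T$ are generalized polymatroids, this is part of the theory of polymatroid intersection~\cite{Edm70,FT88}, and is close to the theorem of Kundu and Lawler~\cite{KL73}. The polynomial algorithms we know for nonlinear relatives of the problem, such as that of V\'egh~\cite{Veg14} for flows with concave gains, solve an optimization problem as well, but they need convexity.

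The difficulty of Theorem~\ref{thm:main} lies in the running time. Existence follows from a monotone iteration, in the spirit of Fleiner's fixed-point proofs of linking theorems~\cite{Fle03}, but the number of its steps is only bounded in terms of $N$, not of $\log N$. In general, monotone iterations cannot be shortcut: Chen et al.~\cite{CGLRY26} recently proved that finding a Tarski fixed point on a grid requires a superpolynomial number of queries. The linking property rules out this obstruction. Our algorithm borrows its levels from the push-relabel method of Goldberg and Tarjan~\cite{GT88}, which was carried over to submodular systems by Fujishige and Zhang~\cite{FZ92} and by Frank and Mikl\'os~\cite{FMi12}. Those algorithms rest on exchanges of one unit against one unit and on the uncrossing of tight sets. Here we have neither, and a different invariant is needed. The proof is in Section~\ref{sec:proof-main}.

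We come back to workloads. If $\bbK=\bbR$, set $\sigma_w\coloneqq0$. If $\bbK=\bbZ$, let $\sigma_w$ be a non-negative integer such that one more unit on an edge never increases $f_w$ by more than $\sigma_w+1$. Set $\sigma\coloneqq\max_w\sigma_w$.

\begin{theorem}\label{thm:loads}
Suppose that every $S_u$ has the linking property.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $a,b\in\bbK^W$ satisfy $b_w-a_w\geq\sigma_w$ for all $w$, and let $x,y\in X$ satisfy $\ell_w(x)\leq b_w$ and $\ell_w(y)\geq a_w$ for all $w$. Then some $z\in X$ satisfies $a_w\leq\ell_w(z)\leq b_w$ for all $w$. If $\bbK=\bbZ$, it can be computed from $x$ and $y$ in polynomial time, with $O(n^4\log^2(\|x-y\|_\infty+2))$ evaluations of the load vector and tests of membership in $X^\downarrow$.
\item If $\ell^{\max}-\ell^{\min}>\sigma$ on $X$, then \textup{(a)} applies to any $x,y\in X$ with $a_w=\ell^{\min}(y)$ and $b_w=\ell^{\max}(x)$, and the three criteria agree.
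\end{enumerate}
\end{theorem}

For an ordinary task, which splits a demand $d_u$ into non-negative integers, the membership test compares a sum with $d_u$. For a task constrained by a base polyhedron, it is a submodular minimization. The theorem does not optimize $\ell^{\max}$ or $\ell^{\min}$ alone, which is NP-hard. It says that, under the hypothesis of (b), nothing more is needed to optimize both: any exact or approximate solutions of the two separate problems can be merged, without loss, in polynomial time. Part (b) contains the theorem of Deschamps and Meunier and gives an integer version of it. (Their integer counter-example has $\sigma=99$ and a load difference equal to $2$.) The proof is in Section~\ref{sec:proof-loads}.

The hypothesis on the tasks is exactly the right one. For \emph{every} compact set without the linking property, a single task of that type makes (b) false for suitable loads. In the integer case, it even makes the existence of $z$ in (a) an NP-complete question. This is shown in Section~\ref{sec:ex}, where we also prove that $\Omega(\log^2N)$ tests are necessary in Theorem~\ref{thm:main}.

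For convex sets, the converse does not even need nonlinear loads: it is enough to let the workers start with some initial load. The support function of a compact set $L$ is $h(c)\coloneqq\max_{z\in L}c\cdot z$.

\begin{theorem}\label{thm:convex}
For a non-empty compact convex set $L\subseteq\bbR^W$ of load vectors, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The three criteria agree on every translate of $L$ that contains no constant vector.
\item The set $L$ has the linking property.
\item We have $h(p-q)=h(p)+h(-q)$ for all $p,q\in\bbR_{\geq0}^W$ with disjoint supports.
\end{enumerate}
If the total load is constant on $L$, these conditions hold if and only if $L$ is a base polyhedron.
\end{theorem}

So polymatroids are unavoidable as long as work is conserved, and the model of Deschamps and Meunier escapes them only because its total load varies. The closest earlier result is due to Schoot Uiterkamp~\cite{SU22}, who also uses translates as tests. He characterizes base polyhedra by the existence, for all shifts and scalings, of a point that is optimal for a whole family of separable convex criteria. Theorem~\ref{thm:convex}, proved in Section~\ref{sec:proof-convex}, involves the two extreme loads only.

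Section~\ref{sec:concl} contains further consequences, among them a topological version for non-monotone loads, and open questions.

\section{Counter-examples to stronger statements}\label{sec:ex}

\subsection{Without the linking property, the three criteria need not agree}

Let $S\subseteq\bbK^A$ be a compact set without the linking property. Choose $\alpha\in S^\downarrow$ and $\beta\in S^\uparrow$ with $\alpha\leq\beta$ and $S\cap[\alpha,\beta]=\varnothing$. Take one task with $S_u=S$, one worker for each $w\in A$, with
\[
f_w(t)\coloneqq\max(t-\beta_w,0)-\max(\alpha_w-t,0)\,,
\]
and one isolated worker with load $0$. Here $\sigma=0$. Equal loads would all be zero, which is impossible since $S$ misses $[\alpha,\beta]$. Yet the minimum of $\ell^{\max}$ and the maximum of $\ell^{\min}$ are both zero. No assignment attains the two of them.

The threshold in Theorem~\ref{thm:loads}(b) cannot be lowered either. For an integer $\sigma\geq1$, take a task with $S_u=\{0,1\}$, a worker with $f_w(t)=(\sigma+1)t$, and two isolated workers with loads $1$ and $\sigma$. Both assignments have load difference $\sigma$, and neither is optimal for both extreme loads.

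\subsection{Without the linking property, meeting both bounds is NP-complete}

A \emph{job} is a task that gives one indivisible unit to one of its neighbors.

\begin{claim}
Fix a finite set $S\subseteq\bbZ^A$ without the linking property. Consider instances with linear loads, one task with $S_u=S$, and any number of jobs. Given $a,b,x,y$ as in Theorem~\ref{thm:loads}\textup{(a)}, deciding whether $z$ exists is NP-complete.
\end{claim}

\begin{proof}
The problem is clearly in NP. Take $\alpha$ and $\beta$ as above. Raising $\beta$ one unit at a time eventually makes the box meet $S$. We may thus assume that $[\alpha,\beta]$ misses $S$, but meets it once some component $\beta_r$ is raised by one.

Let $c_1,\ldots,c_k$ be an instance of \textsc{Partition}, with sum $2C$. A worker $w\in A$ gets as load its component in $S$, and has bounds $[\alpha_w,\beta_w]$, except that $r$ has bounds $[\alpha_r+1,\beta_r+1]$. Add two workers $g$ and $g'$ with bounds $[-2C,2C]$ and $[-2C,C]$. Job $i$ goes to $g$ or $g'$ and adds $c_i$ to the load. One special job either adds $1$ to the load of $r$ or adds $C$ to that of $g$. The conditions $b_w-a_w\geq\sigma_w$ hold.

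Give the special job to $r$ and all other jobs to $g$. Together with a point of $S$ below $\beta$ (resp.\ above $\alpha$), this provides $x$ (resp.\ $y$). An assignment meeting all bounds must give the special job to $g$, because $S$ misses $[\alpha,\beta]$. The bounds on $A$ can then be met, by the choice of $r$. Those of $g$ and $g'$ can be met exactly when the $c_i$ split into two parts of sum $C$.
\end{proof}

\subsection{The factor \texorpdfstring{$\log^2N$}{log² N} in Theorem~\ref{thm:main} cannot be improved}

The construction adapts the ``herringbones'' of Etessami et al.~\cite{EPRY20}: two paths run side by side along a hidden route, and cross at a hidden place.

\begin{claim}
For $n=2$, every deterministic algorithm for the problem of Theorem~\ref{thm:main} needs $\Omega(\log^2N)$ tests, even if it may test membership in each of $S^\downarrow$, $S^\uparrow$, $T^\downarrow$, and $T^\uparrow$.
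\end{claim}

\begin{proof}
Let $N=K^2$ with $K\geq100$. An instance is given by an index $j\in\{1,\ldots,K-1\}$ and by real numbers $\varphi_0,\ldots,\varphi_K\in[0,K]$ with $\varphi_0=\varphi_K=0$. Let $\varphi$ be the piecewise affine interpolation of the values $\varphi(iK)=\varphi_i$, and let $\psi(s)$ be the median of $-4$, $jK-s$, and $4$. Both maps are $1$-Lipschitz, so that the maps
\[
g(s)\coloneqq\left\lfloor\frac{2s+\varphi(s)}4\right\rfloor\qquad\text{and}\qquad g'(s)\coloneqq\left\lfloor\frac{2s+\varphi(s)+\psi(s)}4\right\rfloor
\]
increase by $0$ or $1$ at each step on $\{0,\ldots,N\}$. Let $S$ and $T$ be the graphs of $-g$ and $-g'$. They have the linking property by Lemma~\ref{lem:slab}, applied to $t+g(s)$ and $t+g'(s)$. We have $g'=g+1$ for $s\leq jK-4$ and $g'=g-1$ for $s\geq jK+4$. Hence $x=(N,-\lfloor N/2\rfloor)$ and $y=(0,0)$ are valid for all instances, and a point of $S\cap T$ determines $j$. A test at $(s,t)$ with $0\leq s\leq N$ compares $-t$ with $g(s)$ or $g'(s)$, and the other tests give no information.

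An adversary keeps an interval $D$ of possible indices $j$, and an interval of possible values for each $\varphi_i$. At the start, only $\varphi_0$ and $\varphi_K$ are fixed. Consider a test with $s\in[iK,(i+1)K]$. If the intervals for $\varphi_i$ and $\varphi_{i+1}$ both have length at least $60$, the adversary replaces both by their upper thirds or both by their lower thirds. One of these choices leaves all possible values of $\varphi(s)$ on the same side of $-4t-2s$, at distance at least $10$, and then the answer is determined whatever $j$ is. Otherwise, the adversary fixes $\varphi_i$ and $\varphi_{i+1}$, and keeps the larger of the parts of $D$ lying below $i$ and above $i+1$. Again the answer is determined. Note that no $\varphi_i$ with $i\in D$ is ever fixed.

Call a test \emph{good} if it is of the second kind and $i,i+1\in D$. A good test leaves at least $|D|/2-1$ indices in $D$, and any other test leaves at least $|D|-1$. After $Q$ tests, $H$ of which are good, we thus have $|D|\geq(K-1)2^{-H}-Q$. Each good test fixes a new $\varphi_i$ whose interval has already been shortened at least $\log_3(K/60)$ times, whence $H\log_3(K/60)\leq2Q$. The algorithm cannot stop while $|D|\geq2$. Therefore $Q=\Omega(\log^2K)$.
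\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

The idea is to view the pair $(S,T)$ as a device that turns inputs into outputs, and to look for a state in which each output equals the corresponding input. We first define these devices and study two operations on them (Lemmas~\ref{lem:sweep} and~\ref{lem:delete}). We then combine the operations into a procedure that halves the range of one component (Lemma~\ref{lem:halve}).

A \emph{converter} consists of a finite set $I$ of inputs, a finite set $O$ of outputs, a box $\Omega=[\lo p,\hi p]\times[\lo q,\hi q]$ in $\bbZ^I\times\bbZ^O$, and two subsets $\calC$ and $\calA$ of $\Omega$, with the following properties.
\begin{itemize}
\item[(M)] Within $\Omega$, the set $\calC$ is stable under raising inputs and lowering outputs, and the set $\calA$ is stable under lowering inputs and raising outputs.
\item[(E)] We have $(\lo p,\lo q)\in\calC$ and $(\hi p,\hi q)\in\calA$.
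\item[(L)] If $(p,q)\in\calA$ and $(p',q')\in\calC$ satisfy $p\leq p'$ and $q'\leq q$, then $\calA\cap\calC$ meets $[p,p']\times[q',q]$.
\end{itemize}
One may read $(p,q)\in\calC$ as ``the inputs cover the outputs'' and $(p,q)\in\calA$ as ``the outputs absorb the inputs.'' The restriction of a converter to a smaller box, with lower corner in $\calC$ and upper corner in $\calA$, is again a converter. The algorithm will only test membership in $\calA$.

The next definition replaces the absence of residual arcs in a network. An input $i$ is \emph{useless} for a set $J\subseteq O$ if every $(p,q)\in\calC$ with $q=\lo q$ outside $J$ stays in $\calC$ when $p_i$ is lowered to $\lo p_i$. This is a condition on all these points, and not only on those close to the lower corner. An input that is useless for $J$ is useless for the subsets of $J$. By (E) and (M), every input is useless for $\varnothing$.

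A \emph{sweep} moves a working point inside $\calA$. It starts at $(\lo p,\hi q)$, which is in $\calA$ by (E) and (M), and treats each input and each output once, in some order.
\begin{itemize}
\item To treat an output $j$, lower $q_j$ as much as possible while staying in $\calA$.
\item To treat an input $i$, choose a \emph{target} in $[\lo p_i,\hi p_i]$, and raise $p_i$ as much as possible while staying in $\calA$ and not exceeding the target. The input is \emph{blocked} if it does not reach its target.
\end{itemize}
By (M), each step can be done by binary search. A \emph{tail} of the sweep is the set of outputs that remain to be treated at some moment. The empty set is a tail.

\begin{lemma}\label{lem:sweep}
The final point $(p^*,q^*)$ of a sweep belongs to $\calA\cap\calC$. In the restriction of the converter to $[p^*,\hi p]\times[q^*,\hi q]$,
\begin{enumerate}[label=\textup{(\alph*)}]
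\item an input that was useless for a tail $J$ is still useless for $J$;
\item a blocked input is useless for the set of outputs treated after it.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a tail $J$, and write $\mix{q}{q'}$ for the vector equal to $q$ on $J$ and to $q'$ outside $J$. We have $(p^*,q^*)\in\calA$ by construction, and thus $(p^*,\mix{\hi q}{q^*})\in\calA$. We first prove that
\begin{equation}\label{eq:free}
(p,q)\in\calC\ \text{ and }\ p\geq p^*\qquad\Longrightarrow\qquad(p,\mix{q}{q^*})\in\calC\,.
\end{equation}
Apply (L) to $(p^*,\mix{\hi q}{q^*})\in\calA$ and $(p,\mix{q}{\lo q})\in\calC$. We get $(p',q')\in\calA\cap\calC$ with $p^*\leq p'\leq p$ and $\mix{q}{\lo q}\leq q'\leq\mix{\hi q}{q^*}$. Suppose that $q'_j<q^*_j$ for some $j\notin J$. When the sweep reached $j$, no output of $J$ had been treated. The working point had thus inputs at most $p^*\leq p'$ and outputs at least $\mix{\hi q}{q^*}\geq q'$. By (M), its output $j$ could have been lowered to $q'_j$, a contradiction. Hence $q'=q^*$ outside $J$. So $p'\leq p$ and $q'\geq\mix{q}{q^*}$, and \eqref{eq:free} follows from (M).

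Taking $J=\varnothing$ and $(p,q)=(p^*,\lo q)$ in~\eqref{eq:free} shows that $(p^*,q^*)\in\calC$.

For (a) and (b), let $i$ and $J$ be the input and the tail in question. Let $(p,q)\in\calC$ satisfy $p\geq p^*$, $q\geq q^*$, and $q=q^*$ outside $J$. Let $\hat p$ be obtained from $p$ by lowering $p_i$ to $p^*_i$. We have to show that $(\hat p,q)\in\calC$.

\smallskip

{\em Proof of \textup{(a)}.} By (M), we have $(p,\mix{q}{\lo q})\in\calC$. Since $i$ was useless for $J$, this point stays in $\calC$ when $p_i$ is lowered to $\lo p_i$, and by (M) also when $p_i$ is then raised to $p^*_i$. Thus $(\hat p,\mix{q}{\lo q})\in\calC$. As $\hat p\geq p^*$ and $\mix{q}{q^*}=q$, we conclude with~\eqref{eq:free}.

\smallskip

{\em Proof of \textup{(b)}.} Apply (L) to $(p^*,\mix{\hi q}{q^*})$ and $(p,q)$. We get $(p',q')\in\calA\cap\calC$ with $p^*\leq p'\leq p$ and $q\leq q'\leq\mix{\hi q}{q^*}$. Just after $i$ was treated, the working point had outputs $\mix{\hi q}{q^*}$ and inputs at most $p^*$. If we had $p'_i>p^*_i$, then by (M) input $i$ could have been raised by one more unit, whereas it is blocked. Hence $p'\leq\hat p$. Since $q\leq q'$, we conclude with (M).
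\end{proof}

The second operation removes a part of the converter. It completes the missing components in one way for $\calC$ and in the opposite way for $\calA$. This is what will spare us any recursive call on the removed part.

\begin{lemma}\label{lem:delete}
Let $Z\subseteq I$ be a set of inputs that are all useless for a set $J\subseteq O$. Project $\Omega$ onto the inputs $I\setminus Z$ and the outputs $J$. Let $\calC'$ be the set of points of this projection that belong to $\calC$ when completed by $\lo p_Z$ and $\lo q_{O\setminus J}$. Let $\calA'$ be the set of those that belong to $\calA$ when completed by $\hi p_Z$ and $\hi q_{O\setminus J}$. Then $\calC'$ and $\calA'$ define a converter. An input outside $Z$ that was useless for a subset of $J$ remains so.
\end{lemma}

\begin{proof}
Properties (M) and (E) and the last statement are immediate. For (L), let $(p,q)\in\calA'$ and $(p',q')\in\calC'$ satisfy $p\leq p'$ and $q'\leq q$. By definition and by (M),
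\[
\big((p,\hi p_Z),(q,\hi q_{O\setminus J})\big)\in\calA\qquad\text{and}\qquad\big((p',\hi p_Z),(q',\lo q_{O\setminus J})\big)\in\calC\,.
\]
Property (L) for the original converter gives a point $\big((p'',\hi p_Z),(q'',v)\big)$ of $\calA\cap\calC$ with $p\leq p''\leq p'$ and $q'\leq q''\leq q$. Raising $v$ to $\hi q_{O\setminus J}$ shows that $(p'',q'')\in\calA'$. Lowering $v$ to $\lo q_{O\setminus J}$ keeps the point in $\calC$. The inputs in $Z$, being useless for $J$, can then be lowered to $\lo p_Z$ one after the other. Hence $(p'',q'')\in\calC'$.
\end{proof}

We now consider converters whose inputs and outputs are both indexed by $E$, and whose box has the form $[\lo z,\hi z]\times[\lo z,\hi z]$.

\begin{lemma}\label{lem:halve}
Consider such a converter, with $\|\hi z-\lo z\|_\infty\leq N$. Let $r\in E$ and let $\theta$ be an integer in $[\lo z_r,\hi z_r]$. With $O(n^3\log(N+2))$ tests of membership in $\calA$, one can find $z\in[\lo z,\hi z]$ such that
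\[
\text{either}\quad(z,z)\in\calC\ \text{ and }\ z_r\geq\theta\,,\qquad\text{or}\quad(z,z)\in\calA\ \text{ and }\ z_r<\theta\,.
\]
\end{lemma}

\begin{proof}
We try to feed the amount $\theta$ to input $r$, and to feed each output $e\neq r$ back to input $e$. Output $r$ plays the role of a sink.

The procedure maintains a current converter, obtained from the initial one by the operations of Lemmas~\ref{lem:sweep} and~\ref{lem:delete}. Its inputs are indexed by a set $I\subseteq E$ and its outputs by $I\cup\{r\}$. Its upper corner is always given by $\hi z$, and we denote its lower corner by $(\lo p,\lo q)$. A test in its set $\calA$ is a single test in the initial set $\calA$. Each $e\in I$ has a \emph{level} $\lambda(e)$, which is a positive integer. Set
\[
J_{-1}\coloneqq\varnothing\qquad\text{and}\qquad J_k\coloneqq\{r\}\cup\{e\in I\colon\lambda(e)\leq k\}\quad\text{for }k\geq0\,,
\]
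seen as sets of outputs. The procedure works in rounds, and the following holds at the start of each of them.
\begin{enumerate}[label=(I\arabic*)]
\item We have $\lo p_e\leq\lo q_e$ for $e\in I\setminus\{r\}$, and $\lo p_r\leq\theta$ if $r\in I$.
\item Each input $e\in I$ is useless for $J_{\lambda(e)-2}$.
\item The levels in use form an initial segment of the positive integers, possibly empty.
\end{enumerate}
At the beginning, $I=E$ and all levels are equal to $1$, so that these conditions hold.

\smallskip

{\em One round.} Make a sweep, going through the elements $e$ of $I$ by non-increasing level. If $e\neq r$, treat output $e$, and then treat input $e$ with the new value of that output as target. If $e=r$, treat only input $r$, with target $\theta$. At the very end, treat output $r$. The targets are admissible by (I1), and every $J_k$ is a tail of this sweep.

If no input is blocked, stop. Otherwise, restrict the converter as in Lemma~\ref{lem:sweep}, and raise by one the level of every blocked input. Condition (I1) still holds, since no input has exceeded its target. For (I2), note that raising levels can only shrink the sets $J_k$. An input that is not blocked is thus taken care of by Lemma~\ref{lem:sweep}(a). A blocked input of former level $k$ was treated before all outputs of the former set $J_{k-1}$. By Lemma~\ref{lem:sweep}(b) it is useless for that set, and hence for the new set $J_{k-1}$, as required by its new level $k+1$.

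If (I3) now fails, let $k$ be the smallest positive level not in use, and let $Z\coloneqq\{e\in I\colon\lambda(e)>k\}$. By (I2), all inputs in $Z$ are useless for $J_{k-1}=(I\setminus Z)\cup\{r\}$. Apply Lemma~\ref{lem:delete} to $Z$ and $J_{k-1}$. This restores (I3) and preserves (I1) and (I2).

\smallskip

{\em Number of tests.} By (I3), all levels are at most $n$ at the start of a round. Each input is therefore blocked at most $n$ times, and there are at most $n^2+1$ rounds. A round makes at most $2n$ binary searches.

\smallskip

{\em Conclusion.} Let $(p^*,q^*)$ be the final point of the last sweep. By Lemma~\ref{lem:sweep}, it lies in both sets of the current converter. No input is blocked, so $p^*_e=q^*_e$ for $e\in I\setminus\{r\}$, and $p^*_r=\theta$ if $r\in I$.

Suppose first that $q^*_r\geq\theta$. Give each removed input or output the lower bound it had when it was removed. By the definition of $\calC'$ in Lemma~\ref{lem:delete}, this completes $(p^*,q^*)$ into a point $(p,q)$ of the initial set $\calC$. For $e\neq r$, input $e$ and output $e$ are removed together, if at all. Condition (I1) thus gives $p_e\leq q_e$ for all $e\neq r$, and $p_r\leq\theta\leq q_r$. By (M), we get $(q,q)\in\calC$, and we return $z\coloneqq q$.

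Suppose now that $q^*_r<\theta$. Give each removed input or output its upper bound. This completes $(p^*,q^*)$ into a point $(p,q)$ of the initial set $\calA$, with $p_e=q_e$ for all $e\neq r$, and $p_r\geq\theta>q_r$. By (M), we get $(q,q)\in\calA$, and we return $z\coloneqq q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\em The integer case.} Set $d_e\coloneqq|y_e-x_e|$ and $\Omega\coloneqq[0,d]\times[0,d]$. For $(p,q)\in\Omega$, define two points $s(p,q)$ and $t(p,q)$ by
\[
\big(s_e(p,q),t_e(p,q)\big)\coloneqq
\begin{cases}
(x_e+p_e,\;x_e+q_e)&\text{if }x_e\leq y_e,\\
(x_e-q_e,\;x_e-p_e)&\text{if }x_e>y_e.
\end{cases}
\]
The map $(s,t)$ is a bijection from $\Omega$ to the pairs of points between $x$ and $y$. Set
\[
\calA\coloneqq\{(p,q)\colon s(p,q)\in S^\downarrow,\ t(p,q)\in T^\uparrow\}\qquad\text{and}\qquad\calC\coloneqq\{(p,q)\colon s(p,q)\in S^\uparrow,\ t(p,q)\in T^\downarrow\}\,.
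\]
Raising inputs and lowering outputs raises $s$ and lowers $t$, which gives (M). We have $s=t=x$ at $(0,0)$ and $s=t=y$ at $(d,d)$, which gives (E). In the situation of (L), the bijection maps $[p,p']\times[q',q]$ onto
\[
[s(p,q),s(p',q')]\times[t(p',q'),t(p,q)]\,.
\]
By the linking property, the first factor meets $S$ and the second meets $T$. This gives (L), and we have a converter.

Start with $\lo z=0$ and $\hi z=d$. While $\lo z_r<\hi z_r$ for some $r$, apply Lemma~\ref{lem:halve} to the restriction of the converter to $[\lo z,\hi z]\times[\lo z,\hi z]$, with $\theta\coloneqq\lceil(\lo z_r+\hi z_r)/2\rceil$. Replace $\lo z$ by $z$ in the first case of the lemma, and $\hi z$ by $z$ in the second. This keeps $(\lo z,\lo z)\in\calC$ and $(\hi z,\hi z)\in\calA$. The difference $\hi z_r-\lo z_r$ is at least halved, and no other difference grows. After $O(n\log(N+2))$ applications, we have $\lo z=\hi z$. The point $v\coloneqq s(\lo z,\lo z)=t(\lo z,\lo z)$ then lies in $S^\downarrow\cap S^\uparrow$ and in $T^\downarrow\cap T^\uparrow$. The linking property with $\alpha=\beta=v$ shows that $v\in S\cap T$. All other operations are additions, halvings, and comparisons of integers of polynomial size, polynomially many in total.

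\smallskip

{\em The real case.} Let $S_\varepsilon$ be the set of $k\in\bbZ^E$ such that the cube $[\varepsilon k,\varepsilon(k+\one)]$ meets $S$, and define $T_\varepsilon$ in the same way. We have $k\in S_\varepsilon^\downarrow$ if and only if $\varepsilon k\in S^\downarrow$, and $k\in S_\varepsilon^\uparrow$ if and only if $\varepsilon(k+\one)\in S^\uparrow$. For integer vectors $\alpha\leq\beta$, the cubes with $k\in[\alpha,\beta]$ have union $[\varepsilon\alpha,\varepsilon(\beta+\one)]$. Hence $S_\varepsilon$ has the linking property, and the same statements hold for $T_\varepsilon$. The integer case applies with the points $\lfloor x/\varepsilon\rfloor$ and $\lfloor y/\varepsilon\rfloor$. It returns $k$ such that $\varepsilon k$ is at distance at most $\varepsilon$ from $S$, from $T$, and from $[x\wedge y,x\vee y]$. Any accumulation point of these points, as $\varepsilon$ goes to $0$, belongs to the three closed sets.
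\end{proof}

\section{Proof of Theorem~\ref{thm:loads}}\label{sec:proof-loads}

We apply Theorem~\ref{thm:main} with the tasks on one side and the workers on the other. The following lemma provides the linking property on the side of the workers.

\begin{lemma}\label{lem:slab}
Let $f$ be a non-decreasing $\bbK$-valued map on a box $[v,v']$ of $\bbK^A$, and let $a\leq b$ be in $\bbK$. Assume that $f$ is continuous if $\bbK=\bbR$, and that it increases by at most $b-a+1$ in a unit step if $\bbK=\bbZ$. If $f(v)\leq b$ and $f(v')\geq a$, then $a\leq f(z)\leq b$ for some $z\in[v,v']$.
\end{lemma}

\begin{proof}
Go from $v$ to $v'$, along the segment or by upward unit steps, and let $z$ be the first point with $f(z)\geq a$. If $z=v$, we are done. Otherwise $f(z)=a$ in the real case, and $f(z)\leq(a-1)+(b-a+1)=b$ in the integer case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loads}]
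We start with (a). Write $\ell(z)$ for the vector of loads of any $z\in\bbK^E$, and set $T\coloneqq\{z\in\bbK^E\colon a\leq\ell(z)\leq b\}$. The sets $\delta(w)$ partition $E$. Applied to each worker, Lemma~\ref{lem:slab} thus shows that a non-empty box $[v,v']$ meets $T$ as soon as $\ell(v)\leq b$ and $\ell(v')\geq a$. The first inequality holds for $v\in T^\downarrow$ and the second for $v'\in T^\uparrow$, so $T$ has the linking property.

We have $\ell(x\wedge y)\leq b$ and $\ell(x\vee y)\geq a$. Hence a point $v$ between $x$ and $y$ is in $T^\uparrow$ if and only if $\ell(v)\geq a$, and is in $T^\downarrow$ if and only if $\ell(v)\leq b$. In particular, $x\in T^\downarrow$ and $y\in T^\uparrow$, and a test in $T^\uparrow$ costs one evaluation of $\ell$. The product $X$ has the linking property, and both $X$ and $T$ are closed. Theorem~\ref{thm:main} with $S=X$ gives (a).

For (b), let $M$ be the minimum of $\ell^{\max}$ and $m$ the maximum of $\ell^{\min}$ over the compact set $X$. If we had $M\leq m+\sigma$, then (a) with $a_w=m$ and $b_w=m+\sigma$ would give an assignment with load difference at most $\sigma$. Therefore $\ell^{\max}(x)-\ell^{\min}(y)\geq M-m>\sigma$ for all $x,y\in X$, and (a) applies as stated. With optimal $x$ and $y$, it gives an assignment with load difference $M-m$. Since $\ell^{\max}\geq M$ and $\ell^{\min}\leq m$ everywhere on $X$, the assignments with smallest load difference are exactly those with $\ell^{\max}=M$ and $\ell^{\min}=m$.
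\end{proof}

\section{Proof of Theorem~\ref{thm:convex}}\label{sec:proof-convex}

The point is that large initial loads let us choose which workers compete for the maximal load and which compete for the minimal one.

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
{\em From \textup{(ii)} to \textup{(i)}.} For the translate $c+L$, apply Theorem~\ref{thm:loads}(b) to a single task with $S_u=L$, and to the maps $f_w(t)=c_w+t$.

\smallskip

{\em From \textup{(i)} to \textup{(iii)}.} Let $P$ and $Q$ be the supports of $p$ and $q$. We may assume that they are non-empty. Let $y$ maximize $p\cdot z$ and let $x$ minimize $q\cdot z$ over $z\in L$. Set $c_w\coloneqq-K-y_w$ on $P$, $c_w\coloneqq K-x_w$ on $Q$, and $c_w\coloneqq0$ elsewhere. For $K$ large enough and for every $z\in L$, the largest and the smallest components of $c+z$ are distinct and equal to
\[
K+\max_{w\in Q}(z_w-x_w)\qquad\text{and}\qquad-K+\min_{w\in P}(z_w-y_w)\,.
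\]
Let $z\in L$ minimize their difference. By (i), it does at least as well as $x$ for the first quantity and as $y$ for the second. So $z\leq x$ on $Q$ and $z\geq y$ on $P$, and $h(p-q)\geq(p-q)\cdot z\geq h(p)+h(-q)$. The reverse inequality holds for every support function.

\smallskip

{\em From \textup{(iii)} to \textup{(ii)}.} Let $\alpha\in L^\downarrow$ and $\beta\in L^\uparrow$ satisfy $\alpha\leq\beta$, and suppose that $L$ misses $[\alpha,\beta]$. Some vector separates these two compact convex sets strictly. Writing it as $p-q$, with $p,q\geq0$ of disjoint supports, we get
\[
h(p-q)<\min_{z\in[\alpha,\beta]}(p-q)\cdot z=p\cdot\alpha-q\cdot\beta\leq h(p)+h(-q)\,,
\]
which contradicts (iii).

\smallskip

{\em Constant total load.} Base polyhedra have the linking property~\cite{FT88,Fra11}. Conversely, assume (iii) and let $d$ be the total load, so that $h(c+t\one)=h(c)+td$. Applying (iii) to the positive and negative parts of $c-t\one$ gives
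\begin{equation}\label{eq:split}
h(c)=h\big((c-t\one)\vee0\big)+h(c\wedge t\one)\qquad\text{for all }c\in\bbR^W\text{ and }t\in\bbR\,.
\end{equation}
Set $\rho(A)\coloneqq h(\one_A)$ for $A\subseteq W$. With $c=\one_A+\one_B$ and $t=1$, we get $\rho(A\cap B)+\rho(A\cup B)=h(\one_A+\one_B)\leq\rho(A)+\rho(B)$. Thus $\rho$ is submodular. Now let $c$ take the values $\gamma_1>\cdots>\gamma_k$. Using~\eqref{eq:split} with $t=\gamma_2$ and induction on $k$, we obtain
\[
h(c)=\sum_{j=1}^{k-1}(\gamma_j-\gamma_{j+1})\,\rho(\{w\colon c_w\geq\gamma_j\})+\gamma_k\,\rho(W)\,.
\]
By Edmonds' greedy theorem~\cite{Edm70}, the right-hand side is the maximum of $c\cdot z$ over the base polyhedron of $\rho$. Two compact convex sets with the same support function are equal.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

\subsection{Nonlinear flows}
Consider a loopless directed graph with capacities, in which the excess at a vertex is an arbitrary function that is non-decreasing in the incoming flows and non-increasing in the outgoing ones. View a vertex as a worker, with the excess as load. View an arc as a task that gives $t$ to its head and $-t$ to its tail, with $t$ between zero and the capacity. These tasks have the linking property. Under the regularity conditions of Theorem~\ref{thm:loads}(a), a flow meeting upper bounds on the excesses and a flow meeting lower bounds can thus be merged into one meeting both, in polynomial time in the integer case. The gains and losses need not be concave.

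\subsection{Lexicographic criteria}
Let $\bbK=\bbR$ and let the tasks have the linking property. Let $x$ minimize lexicographically the loads sorted in non-increasing order, and let $y$ maximize lexicographically the loads sorted in non-decreasing order. Then $\ell_w(x)\leq\ell_w(y)$ for every worker $w$. Indeed, suppose that $\ell_w(x)>t>\ell_w(y)$, and apply Theorem~\ref{thm:loads}(a) with $a=\ell(y)\wedge t\one$ and $b=\ell(x)\vee t\one$. For the resulting $z$, the optimality of $x$ forces $\ell_w(z)=\ell_w(x)$, and that of $y$ forces $\ell_w(z)=\ell_w(y)$, a contradiction. When the total load is constant, the two load vectors are therefore equal, as is known for base polyhedra~\cite{Fuj80,FM22}.

\subsection{Non-monotone loads}
Deschamps and Meunier~\cite[Section 5.2]{DM23} hoped that the Poincar\'e--Miranda theorem~\cite{Mir40} could dispense with monotonicity. That theorem states that a continuous map $g\colon[0,1]^W\to\bbR^W$ has a zero if each $g_w$ is non-positive on the face $t_w=0$ and non-negative on the face $t_w=1$. The linking property supplies the cube on which to use it.

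Let $X\subseteq\bbR^E$ be convex with the linking property, and let the $\ell_w\colon X\to\bbR$ be any continuous maps. Let $a\leq b$ and $x,y\in X$. Assume only that $\ell_w(z)\leq b_w$ whenever $z\leq x$ on $\delta(w)$, and that $\ell_w(z)\geq a_w$ whenever $z\geq y$ on $\delta(w)$. Then some $z\in X$ satisfies $a\leq\ell(z)\leq b$. To see this, let $A\subseteq W$, and consider the box whose sides are $[y_e,x_e\vee y_e]$ for the edges incident to $A$ and $[x_e\wedge y_e,x_e]$ for the others. By the linking property, it contains a point $z^A$ of $X$. Let $\Phi\colon[0,1]^W\to X$ be the multi-affine map with $\Phi(\one_A)=z^A$. On $\delta(w)$, we have $\Phi(t)\leq x$ if $t_w=0$, and $\Phi(t)\geq y$ if $t_w=1$. The theorem thus applies to
\[
g_w(t)\coloneqq\max\big(\ell_w(\Phi(t))-b_w,0\big)-\max\big(a_w-\ell_w(\Phi(t)),0\big)\,,
\]
and the image of a zero under $\Phi$ is the desired $z$.

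\subsection{Open questions}
We do not know whether the point $z$ of the previous subsection can be approximated in polynomial time when each $\ell_w$ is Lipschitz and depends on $\delta(w)$ only. The dependence on $N$ in Theorem~\ref{thm:main} is settled for deterministic algorithms, but we have no reason to believe that the factor $n^4$ is optimal. What is the right exponent of $n$?

\begin{thebibliography}{99}

\bibitem{CGLRY26}
X.~Chen, R.~Gao, Y.~Li, A.~Rubinstein, and M.~Yannakakis.
Tarski fixed points in quasi-FPT queries.
arXiv:2610.07055, 2026.

\bibitem{DM23}
S.~Deschamps and F.~Meunier.
Maximal workload, minimal workload, maximal workload difference: optimizing all criteria at once.
arXiv:2305.11036, 2023.

\bibitem{Edm70}
J.~Edmonds.
Submodular functions, matroids, and certain polyhedra.
In {\em Combinatorial Structures and their Applications}, pages 69--87. Gordon and Breach, 1970.

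\bibitem{EPRY20}
K.~Etessami, C.~H. Papadimitriou, A.~Rubinstein, and M.~Yannakakis.
Tarski's theorem, supermodular games, and the complexity of equilibria.
In {\em Innovations in Theoretical Computer Science (ITCS)}, 2020. arXiv:1909.03210.

\bibitem{Fle03}
T.~Fleiner.
A fixed-point approach to stable matchings and some applications.
{\em Mathematics of Operations Research}, 28:103--126, 2003.

\bibitem{FF62}
L.~R. Ford and D.~R. Fulkerson.
{\em Flows in Networks}.
Princeton University Press, 1962.

\bibitem{Fra11}
A.~Frank.
{\em Connections in Combinatorial Optimization}.
Oxford University Press, 2011.

\bibitem{FMi12}
A.~Frank and Z.~Mikl\'os.
Simple push-relabel algorithms for matroids and submodular flows.
{\em Japan Journal of Industrial and Applied Mathematics}, 29:419--439, 2012.

\bibitem{FM22}
A.~Frank and K.~Murota.
Decreasing minimization on M-convex sets: background and structures.
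{\em Mathematical Programming}, 195:977--1025, 2022.

\bibitem{FT88}
A.~Frank and \'E.~Tardos.
Generalized polymatroids and submodular flows.
{\em Mathematical Programming}, 42:489--563, 1988.

\bibitem{Fuj80}
S.~Fujishige.
Lexicographically optimal base of a polymatroid with respect to a weight vector.
{\em Mathematics of Operations Research}, 5:186--196, 1980.

\bibitem{FZ92}
S.~Fujishige and X.~Zhang.
New algorithms for the intersection problem of submodular systems.
{\em Japan Journal of Industrial and Applied Mathematics}, 9:369--382, 1992.

\bibitem{GT88}
A.~V. Goldberg and R.~E. Tarjan.
A new approach to the maximum-flow problem.
{\em Journal of the ACM}, 35:921--940, 1988.

\bibitem{KL73}
S.~Kundu and E.~L. Lawler.
A matroid generalization of a theorem of Mendelsohn and Dulmage.
{\em Discrete Mathematics}, 4:159--163, 1973.

\bibitem{MD58}
N.~S. Mendelsohn and A.~L. Dulmage.
Some generalizations of the problem of distinct representatives.
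{\em Canadian Journal of Mathematics}, 10:230--241, 1958.

\bibitem{Mir40}
C.~Miranda.
Un'osservazione su un teorema di Brouwer.
{\em Bollettino dell'Unione Matematica Italiana (2)}, 3:5--7, 1940.

\bibitem{SU22}
M.~H.~H. Schoot Uiterkamp.
A characterization of simultaneous optimization, majorization, and (bi)submodular polyhedra.
arXiv:2201.06596, 2022.

\bibitem{Veg14}
L.~A. V\'egh.
Concave generalized flows with applications to market equilibria.
{\em Mathematics of Operations Research}, 39:573--596, 2014.

\end{thebibliography}

\end{document}
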